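# Worst-Case Hardness of Low-Rank Personalized Federated Learning with Opposite Label Conventions

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-rank matrix optimization has been proposed as a model for personalized federated learning, with guarantees of convergence to stationary points. We ask whether an efficient method can also guarantee good models. We study an example that motivated the proposal: noiseless linear classification in which some clients swap the two labels, so that a rank-one solution is perfect. We allow client-specific feature distributions and small margins.

For every fixed number $m\ge2$ of samples per client, fitting the data with rank $m-1$ is NP-hard, although rank $m$ is easy. For fixed $r\le m$, the best accuracy that can be guaranteed in polynomial time with rank $r$ is $\frac12+\Theta(\sqrt{r/m})$, unless NP = RP. Coin-flip labels can be fitted to the same order. Under the randomized Exponential Time Hypothesis, with $m$ allowed to grow, even rank $d^{c/\log\log d}$ in dimension $d$ cannot guarantee a constant advantage. These bounds follow from one reduction, in whose negative case no $r$-dimensional linear representation separates a client's labels from noise.

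## 1 Introduction

Personalized Federated Learning (pFL) trains a separate model for each of many clients, none of which has enough data to learn alone. This requires an assumption that relates the models. Dadras, Stich, and Yurtsever (2025) assume that the matrix $\Theta=[\theta_1,\dots,\theta_n]$ of client models has low rank. Their method, pFL$^{\rm MF}$, takes gradient steps on a factorization $\Theta=UV^\top$. They give rates of $O(1/T)$ and $O(1/\sqrt T)$ for reaching a stationary point, and note that nonconvexity prevents a guarantee of global optimality.

Stationarity alone says little about the models, since $U=0,\ V=0$ is always stationary. One might hope for an intermediate guarantee: if an excellent solution of very low rank exists, then an efficient method finds a useful solution of moderately larger rank. We show that this fails on the first motivating example of that paper, once feature distributions may vary between clients.

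Suppose client $i\in\{1,\dots,n\}$ holds samples $(x_{ij},y_{ij})\in\mathbb Q^d\times\{\pm1\}$ for $j=1,\dots,m$. For linear classifiers and a loss $\ell$, the low-rank formulation is

$$
\min_{\Theta\in\mathbb R^{d\times n}}\ F(\Theta):=\frac1{nm}\sum_{i,j}\ell\big(y_{ij}\langle\theta_i,x_{ij}\rangle\big)\quad\text{s.t.}\quad\operatorname{rank}(\Theta)\le r.\tag{1}
$$

**Example 1** (Opposite conventions; after Dadras et al., 2025)**.** *All clients agree on a hyperplane with normal $u$, but disagree on which side is called positive. That is, there are unknown signs $s_i\in\{\pm1\}$ with*

$$
s_i\,y_{ij}\langle u,x_{ij}\rangle>0\qquad\text{for all }i,j.\tag{2}
$$

*We call such data* sign-separable. *The rank-one matrix $us^\top$ classifies every sample correctly, and its multiples drive the logistic loss to zero.*

**Example 2** (Coin-flip labels)**.** *Fix $U\in\mathbb R^{d\times r}$ and give a client uniformly random labels. The client can still fit some of them by choosing $v$ in $\theta=Uv$. If the points $U^\top x_j$ are in general position, it fits all of them with probability (Cover, 1965)*

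$$
\Gamma(m,r):=2^{1-m}\sum_{k=0}^{r-1}\binom{m-1}{k}.
$$

*This increases from almost $0$ to almost $1$ around $r=m/2$, and equals $1$ exactly when $r\ge m$.*

Example 1 is an ideal case for collaboration, while in Example 2 there is nothing to learn. In the worst case, an efficient algorithm for (1) does no better on the first than on the second. Our contributions are as follows.

- In Section 3 we map a Boolean formula to a population of clients. A satisfiable formula gives Example 1. For an unsatisfiable formula, every $r$-dimensional linear representation makes a client's data statistically close to data with coin-flip labels.
- In Section 4 we derive lower bounds on accuracy, on convex margin losses, and on the fraction of clients fitted. The accuracy bound extends to ReLU networks of bounded size whose input weights have low rank across clients.
- In Section 5 we match the lower bounds for linear classifiers at the thresholds $r=m$ and $r\approx m/2$, and in the rate $\sqrt{r/m}$. We also show that learning becomes tractable if the rank constraint is dropped or if all clients share one feature distribution.

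## 2 Related Work

Global guarantees for learning a shared subspace are known for linear regression under assumptions such as isotropic sub-Gaussian features (Collins et al., 2021; Thekumparampil et al., 2021). For classification with arbitrary features, Aliakbarpour et al. (2024) determine how few samples per task are statistically sufficient. Their learner maximizes the fraction of tasks that can be fitted, which is one of the objectives we study. Bairaktari et al. (2023) give an efficient algorithm for margin halfspaces on a shared set of coordinates, and a cryptographic separation for a specially constructed class.

The closest hardness results concern learning from label proportions. A bag of two points with exactly one positive label is essentially a client with $m=2$ and $r=1$. Saket (2021) proves that satisfying a $\frac12+\varepsilon$ fraction of bags of size at most two is NP-hard, even with a function of constantly many halfspaces. Saket (2022) strengthens this and treats larger bags. Khot and Saket (2011) prove hardness of weak learning, with the same hypotheses, for intersections of two halfspaces.

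In these works, one hypothesis must serve all the data. In (1), each client chooses its own hypothesis from a continuum after seeing its labels, so rank two already makes $m=2$ easy. To our knowledge, no earlier result gives hardness for sign-separable data with output rank $r\ge2$.

Rank gaps are also known for positive semidefinite and bounded matrix completion (Hardt et al., 2014). Chawin and Haviv (2025) prove NP-hardness of rank $k$ versus $2^{(1-o(1))k/2}$ for large $k$. Our problem is different, and our gap is rank one versus any constant, or versus an almost polynomial rank under a stronger hypothesis.

Several of our tools are borrowed. Enforcing consistency by projecting the data onto a subspace is known as folding (Khot & Saket, 2011; Guruswami et al., 2016). Our random scales adapt the isolation idea of Mulmuley et al. (1987). Auerbach bases are a standard tool for $\ell_1$ subspaces (Dasgupta et al., 2009). Geometric reductions usually prevent cancellation through smooth Label Cover (Khot, 2002). We instead use polynomial extrapolation, in the spirit of lossy population recovery (Moitra & Saks, 2013), which needs only logarithmically many repetitions. Our semidefinite relaxation extends that of Saket (2021).

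## 3 Construction

A *federation* is a probability distribution over client data distributions. It is *sign-separable* if there is a vector $u$ such that almost every client has a sign $s$ with $sy\langle u,x\rangle>0$ almost surely.

Take a 3CNF formula $\varphi$ with $N\ge2$ clauses, and apply the PCP transformation of Fact 1 (Appendix A.5). The result has $M=\operatorname{poly}(N)$ clauses, each on three distinct variables. The construction uses two integers $t$ and $A$, specified in Appendix A.1.

**Blocks and views.** A *block* is a tuple $a=(C_1,\dots,C_t)$ of clauses. Let $\Sigma_a$ be the product of their sets of satisfying assignments, so $|\Sigma_a|=Q:=7^t$. A model is a vector

$$
\theta=(\theta_a)_a\in\bigoplus_a\mathbb R^{\Sigma_a}=\mathbb R^d,\qquad d=(7M)^t.
$$

A *view* $b$ of $a$ is obtained by replacing some of the clauses $C_l$ by one of their variables. Each $q\in\Sigma_a$ restricts, position by position, to an assignment $q|_b$ of the view. The marginal of $\theta_a$ on $b$ is

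$$
\theta_{a\to b}(\lambda)=\sum_{q:\ q|_b=\lambda}\theta_a(q).
$$

Let $\mathcal L$ be the subspace on which $\theta_{a\to b}=\theta_{a'\to b}$ whenever $b$ is a view of both $a$ and $a'$. For $\theta\in\mathcal L$, write $\theta_b$ for this common marginal. The orthogonal projector $P$ onto $\mathcal L$ is rational and computable in time $\operatorname{poly}(d)$.

**Clients.** A client is a uniformly random block $a$ together with a uniformly random $\chi\in\{\pm1\}^{\Sigma_a}$. To produce a sample, it draws fresh independent uniform variables $\omega_q,\omega_q'\in(0,1]$ and sets

$$
z(q)=\chi_q\,\sigma_q\,g_q,\qquad \sigma_q=\omega_q^{-A},\qquad g_q=1+\omega_q'\qquad(q\in\Sigma_a).\tag{3}
$$

The vector $z$ is zero outside block $a$. The client then draws a uniform label $y$ and outputs $(x,y)$ with $x=yPz$.

Suppose $\varphi$ is satisfiable. Let $q_a\in\Sigma_a$ be the restriction of a satisfying assignment, and let $u_a$ be the indicator vector of $q_a$. Then $u\in\mathcal L$, and every sample satisfies

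$$
\chi_{q_a}\,y\langle u,x\rangle=\sigma_{q_a}g_{q_a}\ge1.\tag{4}
$$

Hence the federation is sign-separable. The clients $(a,\chi)$ and $(a,-\chi)$ have the same feature distribution and opposite labels, so the federation is a mixture of copies of the original two-group example.

The scales $\sigma_q$ are very heavy-tailed, so an $r$-dimensional representation of a sample effectively sees only $r$ coordinates of $z$. We will show that, for an unsatisfiable formula, different samples of a client expose disjoint sets of coordinates. They therefore expose independent signs.

## 4 Lower Bounds

We first define when a representation is useless, without reference to any classifier.

**Definition 1** (Blind representation)**.** *Draw a client from a federation, and draw $m$ samples from that client. A matrix $U\in\mathbb R^{d\times r}$ is $(m,\varepsilon)$-blind if the laws of*

$$
(U^\top x_j,\,y_j)_{j\le m}\qquad\text{and}\qquad(U^\top x_j,\,y_j')_{j\le m}
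$$

*are within total variation distance $\varepsilon$, where the $y_j'$ are fresh independent uniform signs.*

Suppose a new client sees $m-1$ training samples and one test point only through a blind $U$. Then no procedure predicts the test label with probability above $\frac12+\varepsilon$. This includes any number of local steps of pFL$^{\rm MF}$ on (1).

Throughout this section, $r,m\ge1$ are integers, $\varepsilon\in(0,\frac12]$, and $C,c>0$ denote absolute constants.

**Theorem 1.** *The federation of Section 3 has dimension and construction time $N^{O(\log(rm/\varepsilon))}$. If $\varphi$ is satisfiable, the federation is sign-separable. If $\varphi$ is unsatisfiable, every $U\in\mathbb R^{d\times r}$ is $(m,\varepsilon)$-blind.*

We next pass to finite instances of (1). Let $\operatorname{acc}(\Theta)$ be the fraction of correctly classified samples, with ties counted as one half. Let $\operatorname{fit}(\Theta)$ be the fraction of clients $i$ such that $y_{ij}\langle\theta_i,x_{ij}\rangle>0$ for every $j$.

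**Theorem 2.** *A randomized reduction with running time $N^{O(\log(rm/\varepsilon))}$ maps $\varphi$ to a rational dataset with $m$ samples per client. If $\varphi$ is satisfiable, the dataset is sign-separable. Otherwise, with probability at least $0.9$, every $\Theta$ of rank at most $r$ satisfies*

$$
\operatorname{fit}(\Theta)\le\Gamma(m,r)+\varepsilon,\qquad
\operatorname{acc}(\Theta)\le\tfrac12+C\sqrt{r/m}+\varepsilon,
$$

*and, for every convex nonincreasing loss $\ell:\mathbb R\to[0,\infty)$,*

$$
F(\Theta)\ge\big(1-C\sqrt{r/m}-\varepsilon\big)\,\ell(0).
$$

*For fixed $r,m,\varepsilon$, the reduction can be made deterministic.*

Since $F(0)=\ell(0)$, the zero matrix is nearly optimal in the negative case when $m\gg r$.

Dadras et al. factorize entire neural networks, and they suggest factorizing only some of the parameters as future work. The next result covers both choices, as long as the weights applied to the input have low rank across clients.

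**Theorem 3.** *For every $w\ge1$ there is a reduction as in Theorem 2, with running time $N^{O(\log(rwm/\varepsilon))}$, whose negative case is as follows. Give each client a feedforward ReLU network with at most $w$ units. Suppose the weights applied to $x$, vectorized and stacked over clients, form a matrix of rank at most $r$. Then, whatever the remaining weights are, the accuracy is at most $\frac12+Crw^2/\sqrt m+\varepsilon$.*

**Corollary 4.** *Consider polynomial-time algorithms that must succeed on every sign-separable dataset. Unless P = NP (NP = RP for randomized algorithms), the following hold.*

1. *For fixed $m,r,\varepsilon$, no algorithm attains $\operatorname{fit}\ge\Gamma(m,r)+\varepsilon$ with rank $r$. In particular, for fixed $m\ge2$, none fits all the data with rank $m-1$.*
2. *For fixed $r,w,\varepsilon$ and sufficiently large fixed $m$, no algorithm attains accuracy $\frac12+\varepsilon$ with rank $r$, using linear classifiers or the networks of Theorem 3. None attains logistic loss $(1-\varepsilon)\ln2$ in (1).*

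*Under the randomized Exponential Time Hypothesis, with $m$ part of the input, no algorithm attains accuracy $\frac12+d^{-c/\log\log d}$ with linear classifiers of rank $d^{c/\log\log d}$.*

## 5 Matching Algorithms

Write $z_{ij}=y_{ij}x_{ij}$. The unknown sign in (2) cancels in a product of two samples from one client, so $z_{ij}^\top uu^\top z_{il}>0$. Algorithm 1 relaxes $uu^\top$ to a positive definite matrix.

> **Algorithm 1** (Relaxation and rounding)
>
> 1. Find $W\succ0$ with $z_{ij}^\top Wz_{il}>0$ for all $i,j,l$.
> 2. Draw $G\in\mathbb R^{d\times r}$ with independent standard Gaussian entries, and set $U=W^{1/2}G$.
> 3. For each client $i$, use linear programming to look for $v_i$ with $\langle Uv_i,z_{ij}\rangle\ge1$ for all $j$.
> 4. If there is none, set $v_i=G^\top c_i$. Here $c_i$ is the point of least norm in the convex hull of the unit vectors $\xi_{ij}=W^{1/2}z_{ij}/\|W^{1/2}z_{ij}\|$.
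> 5. Return $\theta_i=Uv_i$.

**Theorem 5.** *On sign-separable data, Algorithm 1 runs in polynomial time, with Gaussian sampling and square roots treated as exact. Its output has rank at most $r$ and satisfies:*

1. *$\operatorname{fit}(\Theta)=1$ almost surely, if $r\ge m$;*
2. *$\mathbb E\operatorname{fit}(\Theta)\ge1-\eta$, if $\eta\in(0,1)$ and $r\ge m/2+4\sqrt{m\ln(4/\eta)}$;*
3. *$\mathbb E\operatorname{acc}(\Theta)\ge\frac12+c\sqrt{r/m}$, if $r\le m$.*

By Hoeffding's inequality, $\Gamma(m,r)\le\eta$ when $r\le m/2-\sqrt{m\ln(1/\eta)}$. For fixed parameters, and assuming NP ≠ RP, we obtain the following picture.

| Goal on sign-separable data | Rank that suffices | Rank needed in polynomial time |
|---|---|---|
| Fit every client | $1$ | exactly $m$ |
| Fit 1% of the clients, or 99% | $1$ | $m/2\pm O(\sqrt m)$ |
| Accuracy $\frac12+\alpha$, for small $\alpha$ | $1$ | $\Theta(1+\alpha^2m)$ |

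The hardness of learning needs both the rank constraint and the differences between feature distributions.

**Proposition 6.** *Take two samples from each of $O\big((d^2\log(1/\varepsilon)+\log(1/\eta))/\varepsilon\big)$ clients of a sign-separable federation. One linear program yields a matrix $W$ such that, with probability at least $1-\eta$, the following hold.*

1. *A new client with one sample $(x,y)$, using $\theta=yW^\top x$, has expected test error at most $\varepsilon$.*
2. *If all clients share one feature distribution, every other client attains the same error with $\theta$ or $-\theta$.*

## 6 Conclusions

For worst-case classification data, the stationarity guarantee for low-rank pFL cannot be strengthened to a useful guarantee on the loss, under standard complexity assumptions. This holds for convex losses, noiseless labels, a rank-one optimum, and any constant output rank. It applies to every polynomial-time method, including centralized ones.

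The results have limitations. The hard instances have small margin, of order $d^{-1/2}$ after normalization when the other parameters are fixed. They do not exclude guarantees that depend on a margin or on the similarity of the feature distributions. Theorem 3 is informative only for networks that are small relative to the local datasets. It remains open whether hardness persists at rank $d^{\Omega(1)}$, and whether an efficient algorithm attains exactly $\Gamma(m,r)$ for all $m$ and $r$.

## References

M. Aliakbarpour, K. Bairaktari, G. Brown, A. Smith, N. Srebro, and J. Ullman. Metalearning with very few samples per task. *COLT*, 2024.

D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp. Living on the edge: phase transitions in convex programs with random data. *Information and Inference*, 2014.

S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *JACM*, 1998.

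K. Bairaktari, G. Blanc, L.-Y. Tan, J. Ullman, and L. Zakynthinou. Multitask learning via shared features: algorithms and hardness. *COLT*, 2023.

S. Basu, R. Pollack, and M.-F. Roy. *Algorithms in Real Algebraic Geometry*. Springer, 2006.

A. Blumer, A. Ehrenfeucht, D. Haussler, and M. Warmuth. Learnability and the Vapnik–Chervonenkis dimension. *JACM*, 1989.

D. Chawin and I. Haviv. New hardness results for low-rank matrix completion. arXiv:2506.18440, 2025.

L. Collins, H. Hassani, A. Mokhtari, and S. Shakkottai. Exploiting shared representations for personalized federated learning. *ICML*, 2021.

T. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. *IEEE Transactions on Electronic Computers*, 1965.

A. Dadras, S. U. Stich, and A. Yurtsever. Personalized federated learning via low-rank matrix optimization. *TMLR*, 2025.

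A. Dasgupta, P. Drineas, B. Harb, R. Kumar, and M. Mahoney. Sampling algorithms and coresets for $\ell_p$ regression. *SIAM Journal on Computing*, 2009.

P. Goldberg and M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning*, 1995.

V. Guruswami, P. Raghavendra, R. Saket, and Y. Wu. Bypassing UGC from some optimal geometric inapproximability results. *ACM Transactions on Algorithms*, 2016.

M. Hardt, R. Meka, P. Raghavendra, and B. Weitz. Computational limits for matrix completion. *COLT*, 2014.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *JCSS*, 2001.

S. Khot. Hardness results for coloring 3-colorable 3-uniform hypergraphs. *FOCS*, 2002.

S. Khot and R. Saket. On the hardness of learning intersections of two halfspaces. *JCSS*, 2011.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

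K. Mulmuley, U. Vazirani, and V. Vazirani. Matching is as easy as matrix inversion. *Combinatorica*, 1987.

R. Raz. A parallel repetition theorem. *SIAM Journal on Computing*, 1998.

R. Saket. Learnability of linear thresholds from label proportions. *NeurIPS*, 2021.

R. Saket. Algorithms and hardness for learning linear thresholds from label proportions. *NeurIPS*, 2022.

K. Thekumparampil, P. Jain, P. Netrapalli, and S. Oh. Statistically and computationally efficient linear meta-representation learning. *NeurIPS*, 2021.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

## A Theoretical Results

### A.1 Notation

A subspace of $\mathbb R^Q$ is *$K$-spread* if all its vectors satisfy $\|\theta\|_1\ge K\|\theta\|_\infty$. A law on tuples $(p_1,\dots,p_m)$ of vectors is *symmetric* if it is unchanged when any single $p_j$ is negated.

Set $\delta=\varepsilon/8$. Let $D$ be the least integer such that $K:=2^{D-1}\ge1+m^4r^3/\delta^2$. With the constant $\gamma<1$ of Fact 1, set

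$$
t=\Big\lceil\frac{44}{1-\gamma}\ln\frac{rD\,22^D}{\delta}\Big\rceil,\qquad
\zeta=\frac{\delta}{2mrQ},\qquad
A=\Big\lceil\frac{2mr}{\delta}\ln\frac1\zeta\Big\rceil.
$$

Then $t=O(\log(rm/\varepsilon))$ and $A=\operatorname{poly}(r,m,1/\varepsilon)$, which gives the size bounds in Theorem 1. Moreover,

$$
\zeta^{-1/A}-1\le e^{\delta/(2mr)}-1\le\frac{\delta}{mr}.\tag{5}
$$

### A.2 Analysis of the Reduction

**(A) Spread subspaces see only noise.**

**Lemma 7.** *Suppose $R\in\mathbb R^{Q\times r}$ has a $K$-spread column space. Draw $z_1,\dots,z_m$ by (3), with one common uniform $\chi$, and let $p_j=R^\top z_j$. Then the law of $(p_1,\dots,p_m)$ is within total variation distance $3\delta$ of a symmetric law.*

*Proof.* Applying one linear map to every $p_j$ preserves symmetry and cannot increase total variation distance. We may therefore assume that $R$ has $r'\le r$ columns and that they are independent. The case $r'=0$ is trivial. Write $R_q$ for row $q$, regarded as a vector.

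*The dominant coordinates.* Consider one sample. For a set $J$ of $r'$ rows, define

$$
\operatorname{vol}(J)=|\det R_J|\prod_{q\in J}\sigma_q.
$$

Let $I$ be the maximizer, which is almost surely unique. Define

$$
T_q=\frac{\max_{J\not\ni q}\operatorname{vol}(J)}{\max_{J\ni q}\operatorname{vol}(J)/\sigma_q}\in[0,\infty].
$$

The threshold $T_q$ does not depend on $\sigma_q$. Almost surely, $q\in I$ if and only if $\sigma_q>T_q$. Put $\Psi(x)=\Pr[\sigma_q>x]=\min\{1,x^{-1/A}\}$ and $Z=\sum_q\Psi(T_q)$. Then

$$
\mathbb EZ=\sum_q\Pr[q\in I]=r'\le r.\tag{6}
$$

For $i\in I$, let $\theta^i$ be the vector in the column space that equals $1$ at $i$ and $0$ on $I\setminus\{i\}$. Then $R_q=\sum_{i\in I}\theta^i(q)R_i$. By Cramer's rule, exchanging $i$ for $q\notin I$ multiplies the volume by $|\theta^i(q)|\sigma_q/\sigma_i$. For such $q$ the numerator of $T_q$ is $\operatorname{vol}(I)$, so

$$
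|\theta^i(q)|\le\sigma_i/T_q\qquad(i\in I,\ q\notin I).\tag{7}
$$

*No coordinate is often dominant.* Fix $i$, and suppose $i\in I$. We use (7), together with $\sigma_i^{-1/A}=\omega_i\le1$, $A\ge1$ and $\|\theta^i\|_\infty\ge1$. For every $q\notin I$, these give

$$
\Psi(T_q)\ge\min\{1,\ \omega_i|\theta^i(q)|^{1/A}\}\ge\omega_i\min\{1,|\theta^i(q)|\}\ge\omega_i\frac{|\theta^i(q)|}{\|\theta^i\|_\infty}.
$$

By spreadness, $\sum_{q\notin I}|\theta^i(q)|=\|\theta^i\|_1-1\ge(K-1)\|\theta^i\|_\infty$. Thus $i\in I$ implies $Z\ge(K-1)\omega_i$. With $\tau=\sqrt{r/(K-1)}$, Markov's inequality and (6) give

$$
\Pr[i\in I]\le\Pr[\omega_i\le\tau]+\Pr[Z\ge(K-1)\tau]\le2\tau.
$$

The sets $I_1,\dots,I_m$ of the $m$ samples are independent and do not depend on $\chi$. Hence

$$
\Pr[\text{some two of them intersect}]\le\binom m2\sum_q\Pr[q\in I]^2\le m^2r\tau\le\delta.\tag{8}
$$

*The other coordinates are negligible.* Call a sample *isolated* if $\sigma_q\le\zeta T_q$ for every $q\notin I$. Since $\Psi(\zeta x)\le\zeta^{-1/A}\Psi(x)$, equations (5) and (6) give

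$$
\Pr[\text{not isolated}]\le\sum_q\mathbb E\big[\Psi(\zeta T_q)-\Psi(T_q)\big]\le(\zeta^{-1/A}-1)\,r\le\delta/m.
$$

Expanding every row in the basis $(R_i)_{i\in I}$, we get

$$
p=\sum_{i\in I}\sigma_i(\chi_ig_i+e_i)R_i,\qquad
e_i=\sum_{q\notin I}\frac{\theta^i(q)\,\sigma_q}{\sigma_i}\,\chi_qg_q.
$$

For an isolated sample, (7) gives $|e_i|\le2Q\zeta$.

Condition on $\chi$, on all scales, and on the $g_q$ with $q\notin I$. Then $e$ is fixed, and $(\chi_ig_i)_{i\in I}$ is uniform on a unit cube. Translating this cube by $e$ changes its law by at most $\|e\|_1\le2rQ\zeta=\delta/m$ in total variation.

The $m$ samples are independent under this conditioning. Adding the errors from isolation and from translation, the law of $(p_j)_j$ is within $2\delta$ of the law of

$$
\tilde p_j=\sum_{i\in I_j}\chi_i\,\sigma_{ji}\,g_{ji}\,R_i,\qquad j=1,\dots,m.
$$

*Disjoint sets carry independent signs.* Define $\hat p_j$ like $\tilde p_j$, but with an independent copy of $\chi$ for each $j$. The law of $(\hat p_j)_j$ is symmetric. Given scales for which the $I_j$ are pairwise disjoint, $(\tilde p_j)_j$ and $(\hat p_j)_j$ have the same conditional law. By (8), their laws are within $\delta$. ∎

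**(B) Unsatisfiability forces spreadness.**

**Lemma 8.** *Suppose $\varphi$ is unsatisfiable, and let $S\subseteq\mathcal L$ be a subspace of dimension at most $r$. Then $S_a=\{\theta_a:\theta\in S\}$ is $K$-spread for all but a $\delta$ fraction of the blocks $a$.*

*Proof.* Consider the following game with parameter $\rho\in(0,1)$. Draw a uniform block $a$. Form a view $b$ by replacing each clause, independently with probability $\rho$, by a uniformly random one of its variables. The first player sees $a$ and answers $q\in\Sigma_a$. The second player sees $b$ and answers an assignment $\lambda$ of $b$. They win if $q|_b=\lambda$.

Condition on the set $J$ of replaced positions and on the clauses outside $J$. Winning then requires winning the $|J|$-fold game of Fact 1. Therefore

$$
\Pr[\text{win}]\le\mathbb E\,\gamma^{|J|}=(1-\rho(1-\gamma))^t.\tag{9}
$$

We now build strategies from $S$. The second player takes a basis $\psi^1,\dots,\psi^{r'}$ of $\{\theta_b:\theta\in S\}$ as in Fact 2. It answers $\lambda$ with probability $\frac1{r'}\sum_k|\psi^k(\lambda)|$, or arbitrarily if $r'=0$. For every $\theta\in S$ with $\|\theta_b\|_1\le1$, the answer $\lambda$ then has probability at least $|\theta_b(\lambda)|/r$.

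Call $a$ *bad* if $S_a$ is not $K$-spread. For a bad block, fix $\theta\in S$ and $q\in\Sigma_a$ with $\|\theta_a\|_1=1$ and $|\theta_a(q)|>1/K=2^{1-D}$. The first player answers $q$.

Taking marginals does not increase the $\ell_1$ norm. So, given $a$, the players win with probability at least $|f(\rho)|/r$, where

$$
f(\rho):=\mathbb E_b\,\theta_b(q|_b)=\sum_{q'\in\Sigma_a}\theta_a(q')\prod_{l:\ q'_l\ne q_l}\rho\,\alpha(q_l,q_l').
$$

Here $\alpha(q_l,q_l')\in[0,1]$ is the fraction of the variables of $C_l$ on which the two assignments agree. Thus $f$ is a polynomial with $f(0)=\theta_a(q)$, and the absolute values of its coefficients sum to at most $1$.

Cancellation may make $f$ vanish at a particular $\rho$. We show that it cannot be too small at all of the points

$$
\rho_k=\frac{D+k}{44D}\in\Big[\frac1{44},\frac1{22}\Big],\qquad k=0,\dots,D-1.
$$

At these points, the terms of degree at least $D$ contribute at most $22^{-D}$ in absolute value. The remaining part of $f$ is evaluated at $0$ by Lagrange interpolation, with weights $L_k=\prod_{l\ne k}\frac{D+l}{l-k}$. These satisfy

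$$
\sum_k|L_k|\le\sum_k\frac{(2D)^{D-1}}{k!\,(D-1-k)!}=\frac{(4D)^{D-1}}{(D-1)!}\le(4e)^D\le11^D.
$$

It follows that

$$
2^{1-D}\le|f(0)|\le11^D\Big(\max_k|f(\rho_k)|+22^{-D}\Big),
$$

and so $\max_k|f(\rho_k)|\ge22^{-D}$.

Let $\beta$ be the fraction of bad blocks. Summing the winning probabilities over $\rho_0,\dots,\rho_{D-1}$ and applying (9), we obtain

$$
\frac{\beta}{r\,22^D}\le D\,e^{-(1-\gamma)t/44}.
$$

The choice of $t$ gives $\beta\le\delta$. ∎

**(C) Proof of Theorem 1.** The satisfiable case is (4). In the unsatisfiable case, fix $U$ and let $S\subseteq\mathcal L$ be the column space of $PU$. For a client on block $a$, we have $U^\top x_j=y_jp_j$ with $p_j=R^\top z_j$, where $R$ consists of the rows of $PU$ in that block. The column space of $R$ is $S_a$.

A mixture of symmetric laws is symmetric. Hence Lemmas 7 and 8 show that the law of $(p_j)_j$ is within $4\delta$ of a symmetric law.

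The labels are uniform and independent of $(p_j)_j$. If the law of $(p_j)_j$ were symmetric, then $(y_jp_j)_j$ would be independent of $(y_j)_j$, and the two laws in Definition 1 would coincide. They are therefore within $8\delta=\varepsilon$. ∎

### A.3 Finite Datasets

A *head of size $k$* is a function $h(v,p)$ of parameters $v\in\mathbb R^k$ and an input $p\in\mathbb R^r$, computed by at most $k$ operations from $\{+,-,\times,\mathrm{ReLU}\}$. Its *pattern set* on $p_1,\dots,p_m$ is

$$
H(p_1,\dots,p_m)=\big\{(\operatorname{sign}h(v,p_j))_{j\le m}:v\in\mathbb R^k\big\}\subseteq\{-1,0,1\}^m.
$$

A *score* is any function $\Phi(H,y)\in[0,1]$ of a pattern set and a label vector. Write $\Phi_U(i)$ for the score of client $i$ on its points $U^\top x_{ij}$ and labels $y_{ij}$. Define

$$
\Phi_{\rm rand}=\sup_{p_1,\dots,p_m}\mathbb E_y\,\Phi\big(H(p_1,\dots,p_m),y\big),
$$

where $y$ is uniform in $\{\pm1\}^m$.

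**Lemma 9.** *In time $\operatorname{poly}(d,r,m,k,1/\varepsilon)$, one can sample a rational dataset that is sign-separable whenever $\varphi$ is satisfiable. If $\varphi$ is unsatisfiable, then for each head of size $k$ and each score, with probability at least $0.95$,*

$$
\frac1n\sum_{i=1}^n\Phi_U(i)\le\Phi_{\rm rand}+3\varepsilon\qquad\text{for all }U\in\mathbb R^{d\times r}.
$$

*For fixed $r,m,k,\varepsilon$, such a dataset can be constructed deterministically.*

*Proof.* In the unsatisfiable case, Theorem 1 shows that a random client has expected score at most $\Phi_{\rm rand}+\varepsilon$, for every $U$. It remains to round and to sample.

Membership of a given pattern in $H$ is an existential statement about $v$ and the at most $km$ intermediate values of the computations. It involves $O(km)$ polynomials of degree at most two. Apply Fact 3 to each of the $3^m$ patterns. It follows that $H$ is determined by the signs of at most $\Lambda$ polynomials in $(p_1,\dots,p_m)$, each of degree at most $\Lambda$, where $\log\Lambda=\operatorname{poly}(k,m,r)$.

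*Rounding.* Round the $2mQ$ uniform variables of a client up to multiples of $2^{-B}$, one at a time. This preserves (4).

Fix $U$, one of the polynomials, and all the randomness except the variable being rounded. That variable changes a single entry of a single $z_j$, and does so strictly monotonically. As a function of the variable, the polynomial is therefore identically zero or has at most $\Lambda$ roots. Rounding changes its sign with probability at most $\Lambda2^{-B}$.

In total, $H$ changes with probability at most $2mQ\Lambda^22^{-B}$. This is at most $\varepsilon$ for some $B=\operatorname{poly}(k,m,r,\log(1/\varepsilon))$ that does not depend on $U$. The rounded entries of $z$ have $O(AB)$ bits.

*Sampling.* Draw $n$ independent rounded clients. The vector $(\Phi_U(i))_{i\le n}$ is determined by the signs of $n\Lambda$ polynomials of degree at most $\Lambda$ in the $dr$ entries of $U$. By Fact 3, it takes at most $(O(n\Lambda^2))^{dr}$ values as $U$ varies. Symmetrization and the sub-Gaussian maximal inequality give

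$$
\mathbb E\sup_U\Big|\frac1n\sum_i\Phi_U(i)-\mathbb E\Phi_U\Big|=O\Big(\sqrt{dr\log(n\Lambda)/n}\Big).
$$

A polynomial $n$ makes this at most $\varepsilon/20$, and Markov's inequality gives the claim.

For fixed parameters, the rounded sampler has $M^t\,2^{Q+m+2mQB}=\operatorname{poly}(N)$ equally likely outcomes. Listing one client for each outcome removes the sampling step. ∎

**Proof of Theorem 2.** Apply Lemma 9 with $\varepsilon/3$ and $k=O(r)$, using two scores. Any $\Theta$ of rank at most $r$ can be written as $\theta_i=Uv_i$.

First take the head $\langle v,p\rangle$ and the score $\mathbf 1[y\in H]$. Its average bounds $\operatorname{fit}(\Theta)$, and $\Phi_{\rm rand}\le\Gamma(m,r)$ by Fact 4.

Next take the head $\mathrm{ReLU}(\langle v,p\rangle-v_0^2)-\mathrm{ReLU}(-\langle v,p\rangle-v_0^2)$. Its sign is $\operatorname{sg}_\tau(\langle v,p\rangle)$, where $\tau=v_0^2$ and

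$$
\operatorname{sg}_\tau(x)=\mathbf 1[x>\tau]-\mathbf 1[x<-\tau].
$$

Use the score $\Phi(H,y)=\max_{\pi\in H}\frac1m\sum_jy_j\pi_j$. It lies in $[0,1]$ because $H$ contains the zero pattern. The patterns are differences of indicators of halfspaces in $\mathbb R^r$, so $\Phi_{\rm rand}\le C\sqrt{r/m}$ by Fact 5. Taking $\tau=0$ shows that client $i$ has accuracy at most $(1+\Phi_U(i))/2$.

For the loss, let $\nu$ be the measure on $[0,\infty)$ with density $-\ell'$. Its mass is at most $\ell(0)$. For $x\ge0$ we have $\ell(x)=\ell(0)-\nu([0,x))$, and convexity gives $\ell(-x)\ge\ell(0)+\nu([0,x))$. Thus

$$
\ell(x)\ge\ell(0)-\int\operatorname{sg}_\tau(x)\,d\nu(\tau)\qquad\text{for all }x\in\mathbb R.
$$

Since $\operatorname{sg}_\tau$ is odd, the average loss of client $i$ is at least $\ell(0)(1-\Phi_U(i))$. Averaging over the clients finishes the proof. ∎

**Proof of Theorem 3.** Choose $r$ vectors that span the stacked input weights, and split each into at most $w$ vectors in $\mathbb R^d$, one per unit. This gives $U\in\mathbb R^{d\times rw}$ whose column space contains the input weights of every unit of every client.

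Each client's network is then $h(v_i,U^\top x)$, where $h$ is the network on $w$ units with all forward connections. This is a head of size $k=O(rw^2)$. Apply Lemma 9 with representation dimension $rw$ and error $\varepsilon/3$, using the best accuracy of a pattern in $H$ as the score.

By Fact 5, the classes $\{h>0\}$ and $\{h<0\}$ have VC dimension $O(k^2)$. Hence $\Phi_{\rm rand}\le\frac12+O(k/\sqrt m)$. ∎

**Proof of Corollary 4.** Parts 1 and 2 follow from the deterministic reductions, run with a smaller error parameter. An output of the stated quality certifies that $\varphi$ is satisfiable. For rank $m-1$, use $\Gamma(m,m-1)=1-2^{1-m}$.

For the last claim, apply Theorem 2 with

$$
r=2^{\lceil\sqrt N\rceil},\qquad\varepsilon=\frac1{4r},\qquad m=\lceil16C^2r^3\rceil.
$$

In the negative case, the accuracy is at most $\frac12+\frac1{2r}$. The dimension and the running time are $2^{O(\sqrt N\log N)}$, so $d^{c/\log\log d}\le r$ for a sufficiently small $c$ and large $N$. An algorithm as stated would decide 3SAT in randomized time $2^{O(\sqrt N\log N)}$. The randomized Exponential Time Hypothesis excludes time $2^{o(N)}$ for formulas with $N$ clauses (Impagliazzo et al., 2001). ∎

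### A.4 Analysis of the Algorithms

**Proof of Theorem 5.** For the true signs, the linear system $s_i\langle u,z_{ij}\rangle\ge1$ has a solution $u$ of polynomial bit length. Adding an exponentially small multiple of the identity to $uu^\top$ gives a feasible point for Step 1. The feasible set contains a ball of radius $2^{-\rm poly}$ around this point, and the point has norm at most $2^{\rm poly}$. Hence the ellipsoid method finds $W$ in polynomial time. Steps 3 and 4 are linear and convex quadratic programs.

Fix a client and drop the index $i$. The unit vectors $\xi_j$ have nonnegative inner products. Every convex combination therefore satisfies

$$
\Big\|\sum_j\lambda_j\xi_j\Big\|^2\ge\sum_j\lambda_j^2\ge\frac1m.\tag{10}
$$

The joint law of the vectors $G^\top\xi_j$ depends only on the Gram matrix of the $\xi_j$. We may thus assume $\xi_j\in\mathbb R^m$ and $G\in\mathbb R^{m\times r}$.

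Let $\mathcal K$ be the cone generated by the $\xi_j$. Suppose $\ker G^\top\cap\mathcal K=\{0\}$. By (10), the origin then lies outside the convex hull of the $G^\top\xi_j$, so Step 3 succeeds. For $r\ge m$ the kernel is almost surely trivial, which proves part 1.

Nonnegative inner products also mean that $\mathcal K\subseteq-\mathcal K^\circ$. By Fact 6, $\operatorname{sd}(\mathcal K)\le m/2$. For $r<m$, the kernel is a uniformly random subspace of dimension $m-r$, so Fact 6 gives part 2.

For part 3, it suffices to analyze Step 4, since Step 3 gives accuracy one when it succeeds. The least-norm point $\bar c$ satisfies $\langle\bar c,\xi_j\rangle\ge\|\bar c\|^2$. By (10), the cosine $\rho_j$ between $\bar c$ and $\xi_j$ is at least $1/\sqrt m$.

Given $g=G^\top\bar c/\|\bar c\|$, the variable $\langle g,G^\top\xi_j\rangle$ is Gaussian with mean $\rho_j\|g\|^2$ and variance $(1-\rho_j^2)\|g\|^2$. Sample $j$ is therefore classified correctly with conditional probability at least

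$$
\Pr\big[\mathcal N(0,1)\le\|g\|/\sqrt m\ \big|\ g\big]\ge\tfrac12.
$$

By the Paley–Zygmund inequality, $\|g\|^2\ge r/2$ with probability at least $1/12$. For $r\le m$, the advantage over $\frac12$ is thus at least $c\sqrt{r/m}$. ∎

**Proof of Proposition 6.** Find $W\in\mathbb R^{d\times d}$ with $z_{i1}^\top Wz_{i2}\ge1$ for all $i$. A multiple of $uu^\top$ is feasible. The matrices $z_{i1}z_{i2}^\top$ are independent and identically distributed, and $W$ defines a halfspace in $\mathbb R^{d^2}$ that contains all of them.

By Fact 5, with probability at least $1-\eta$, two samples of a new client satisfy $\Pr[z_1^\top Wz_2\le0]\le\varepsilon$. This is part 1.

If the feature distribution is common, then $s\,yx=\operatorname{sign}(\langle u,x\rangle)\,x$ has the same law for every client. So a client with sign $s'$ using $ss'\theta$ has the same error as a client with sign $s$ using $\theta$. ∎

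### A.5 Useful Facts

The proofs rely on the following published results.

**Fact 1** (Arora et al., 1998; Raz, 1998)**.** *There are a constant $\gamma<1$ and a satisfiability-preserving polynomial-time map from 3CNF formulas to formulas with three distinct variables per clause, with the following property. Give one player $k$ independent uniform clauses of the output, and give another player one uniform variable from each. The first answers a satisfying assignment for each clause, and the second answers a value for each variable. If the input is unsatisfiable, their answers agree in all $k$ positions with probability at most $\gamma^k$.*

**Fact 2** (Auerbach's lemma)**.** *Every finite-dimensional subspace of $\ell_1$ has a basis $\psi^1,\dots,\psi^{r'}$ with $\|\psi^k\|_1=1$ such that $\theta=\sum_kc_k\psi^k$ implies $\max_k|c_k|\le\|\theta\|_1$.*

**Fact 3** (Basu et al., 2006, Chapters 7 and 14)**.** *An existential formula with $e$ quantified real variables, $f$ free real variables, and $s$ polynomials of degree at most two is equivalent to a Boolean combination of sign conditions on $(2s)^{O(ef)}$ polynomials of degree at most $(2s)^{O(e)}$. Any $s$ polynomials of degree at most $\Lambda$ in $e$ variables have at most $(O(s\Lambda))^e$ sign patterns.*

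**Fact 4** (Cover, 1965)**.** *For any $m$ points in $\mathbb R^r$, at most $2^m\Gamma(m,r)$ labelings are strictly separated by a hyperplane through the origin.*

**Fact 5** (Vershynin, 2018, Chapter 8; Blumer et al., 1989; Goldberg & Jerrum, 1995)**.** *A class of VC dimension $\Delta$ has Rademacher complexity $O(\sqrt{\Delta/m})$ on any $m$ points. With probability at least $1-\eta$, every member consistent with $O((\Delta\log(1/\varepsilon)+\log(1/\eta))/\varepsilon)$ independent samples has error at most $\varepsilon$. A class with $k$ real parameters whose membership test uses $O(k)$ arithmetic operations and comparisons has VC dimension $O(k^2)$.*

**Fact 6** (Amelunxen et al., 2014, Proposition 3.1 and Theorem I)**.** *The statistical dimension $\operatorname{sd}$ of closed convex cones in $\mathbb R^m$ is orthogonally invariant and monotone under inclusion. For the polar cone $\mathcal K^\circ$, it satisfies $\operatorname{sd}(\mathcal K)+\operatorname{sd}(\mathcal K^\circ)=m$. If $\operatorname{sd}(\mathcal K)+k\le m-4\sqrt{m\ln(4/\eta)}$, then a uniformly random $k$-dimensional subspace meets $\mathcal K\setminus\{0\}$ with probability at most $\eta$.*
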